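# Minimax Regret of Quantum Kernelized Bandits at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case regret of quantum kernelized bandits under eigendecay assumptions, up to constant factors and jointly in the horizon $T$ and the failure probability $\delta$. Put $L=\log(1/\delta)$ and $\ell=2+\log(T/L)$. For $e^{-T}\le\delta\le1/4$, the smallest regret that can be guaranteed with probability $1-\delta$ is

$$\Theta\Big(T^{\frac{3}{2+\beta_p}}+T^{\frac{2}{1+\beta_p}}L^{\frac{\beta_p-1}{\beta_p+1}}\Big)\quad\text{and}\quad\Theta\Big(\log^{1+\frac{3}{2\beta_e}}(T)+L\,\frac{\ell^{1+1/\beta_e}}{\log \ell}\Big)$$

under $\beta_p$-polynomial and $\beta_e$-exponential eigendecay, respectively. This improves both parts of the main theorem of Hikima et al. [2024] under the same assumptions, and shows that those assumptions permit no further improvement. We also determine the minimax expected regret for every summable eigenvalue sequence.

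## 1 INTRODUCTION

In the quantum bandit problem of Wan et al. [2023], each action comes with a quantum circuit that encodes its reward distribution. The quantum Monte Carlo (QMC) method estimates a mean from such a circuit quadratically faster than sampling does. Regret can therefore fall far below classical lower bounds.

Dai et al. [2023] and Hikima et al. [2024] studied this problem for mean rewards in a reproducing kernel Hilbert space (RKHS). The latter bounded the regret through the decay of the Mercer eigenvalues, and left optimality open. Lower bounds have since been proved for multi-armed and linear quantum bandits [Liu et al., 2026a,b, Hu et al., 2026]. To our knowledge, Theorem 5.4 of Hikima et al. [2024] remains the best published bound under eigendecay alone.

Table 1: Regret with probability $1-\delta$, where $L=\log(1/\delta)$ and $\ell=2+\log(T/L)$.

| Reference | Eigendecay | Regret bound |
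|---|---|---|
| Hikima et al. [2024] | polynomial | $O\big(T^{\frac{3}{1+\beta_p}}\log^{\frac32(1-1/\beta_p)}(T)\log\frac T\delta\big)$ |
| | exponential | $O\big(\log^{\frac32+\frac{3}{2\beta_e}}(T)\log\frac{\log T}{\delta}\big)$ |
| This paper (Theorem 5.4) | polynomial | $\Theta\big(T^{\frac{3}{2+\beta_p}}+T^{\frac{2}{1+\beta_p}}L^{\frac{\beta_p-1}{\beta_p+1}}\big)$ |
| | exponential | $\Theta\big(\log^{1+\frac{3}{2\beta_e}}(T)+L\ell^{1+1/\beta_e}/\log\ell\big)$ |

**Contributions.** We give an algorithm that attains the rates in Table 1. We prove matching lower bounds against all players, including those that keep quantum memory between rounds. The lower bounds concern the worst kernel with the given eigendecay. All proofs are in the Appendix.

**Comparison to Hikima et al. [2024].** **(i) Smaller exponents.** Our polynomial bound is sublinear for every $\beta_p>1$, while theirs requires $\beta_p>2$. In the exponential case we save a factor $\sqrt{\log T}\log\log T$ at fixed $\delta$. **(ii) The exact cost of confidence.** Under polynomial eigendecay, confidence costs only a constant factor as long as $L\le T^{1/(2+\beta_p)}$. Under exponential eigendecay, its cost is smaller than a union bound over stages suggests, by a factor $\log\ell$. **(iii) Arbitrary spectra.** One formula gives the minimax expected regret for any eigenvalue sequence.

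## 2 PRELIMINARIES OF QUANTUM COMPUTATION

A state is a unit vector in a complex Hilbert space. A measurement is a countable family of operators $\{A_o\}$ with $\sum_oA_o^\dagger A_o=I$. On the state $\Psi$ it returns $o$ with probability $\|A_o\Psi\|^2$, and leaves a state proportional to $A_o\Psi$. Unitaries and coin tosses are special cases.

Suppose a random variable $y$ equals $v(\sigma)\in[0,1]$ with probability $P(\sigma)$, for $\sigma\in\{0,1\}^n$. An oracle for $y$ is a unitary $\mathcal O$ with

$$\mathcal O|0^{n+1}\rangle=\sum_\sigma\sqrt{P(\sigma)}\,|\sigma\rangle\big(\sqrt{1-v(\sigma)}|0\rangle+\sqrt{v(\sigma)}|1\rangle\big).$$

**Lemma 2.1** (QMC, Montanaro [2015]). *Let $\epsilon\in(0,1]$ and $p\in(0,1/2]$. With $O(\epsilon^{-1}\log(1/p))$ calls of $\mathcal O$ and $\mathcal O^\dagger$, one can compute $\hat y$ such that $P(|\hat y-\mathbb Ey|>\epsilon)\le p$.*

When several means are needed in Euclidean norm, the cost of confidence becomes additive. The next lemma does not require QMC to be unbiased.

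**Lemma 2.2.** *There is a universal $C_0\ge1$ with the following property. Take oracles with means $\mu_1,\dots,\mu_m$, accuracies $\epsilon_i\in(0,1]$, and $p\in(0,1/2]$. With at most $C_0(\sqrt m+\log(1/p))/\epsilon_i$ calls of the $i$-th oracle and its adjoint, for each $i$, one can compute $y_1,\dots,y_m$ such that*

$$P\Big(\sum_i(y_i-\mu_i)^2/\epsilon_i^2>1\Big)\le p.$$

## 3 PROBLEM FORMULATION

### 3.1 QUANTUM BANDITS

Each action $x\in\mathcal X$ has an oracle $\mathcal O_x$ with mean $\mu(x)\in[0,1]$. In round $t$, the player applies a measurement of its choice to its workspace and selects $x_t$ from the outcomes seen so far. It then makes at most one call of $\mathcal O_{x_t}$ or $\mathcal O_{x_t}^\dagger$. The workspace persists between rounds, and our lower bounds also allow controlled calls.

Thus each call is charged to the action it queries, as in the algorithms of Wan et al. [2023] and Hikima et al. [2024]. Let $x^*$ maximize $\mu$, and put $\Delta(x)=\mu(x^*)-\mu(x)$. The regret is $R(T)=\sum_{t\le T}\Delta(x_t)$.

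### 3.2 RKHS AND MERCER'S THEOREM

Let $k$ be a continuous kernel on a compact metric space $\mathcal X$, equipped with a finite Borel measure of full support. Write $\mathcal H_k$ for its RKHS and $\phi(x)=k(\cdot,x)$. Let $\lambda_1(k)\ge\lambda_2(k)\ge\cdots$ be the nonzero eigenvalues of its integral operator, with orthonormal eigenfunctions $\psi_n$. By Mercer's theorem [Steinwart and Christmann, 2008, Theorems 4.49 and 4.51],

$$k(x,x')=\sum_n\lambda_n(k)\psi_n(x)\psi_n(x'),$$

and the functions $\lambda_n(k)^{1/2}\psi_n$ form an orthonormal basis of $\mathcal H_k$.

Fix a positive, nonincreasing, summable sequence $\lambda=(\lambda_n)$ and constants $\overline\psi,S>0$, all known to the player.

**Assumption 3.1.** For all $n$, $\lambda_n(k)\le\lambda_n$ and $\|\psi_n\|_\infty\le\overline\psi$. Moreover, $\|\mu\|_{\mathcal H_k}\le S$.

We call such a kernel *admissible*. An *instance* is such a $\mu$ together with its oracles. Polynomial eigendecay means $\lambda_n=C_pn^{-\beta_p}$ with $\beta_p>1$. Exponential eigendecay means $\lambda_n=C_{e,1}\exp(-C_{e,2}n^{\beta_e})$ with $\beta_e>0$. With these choices, Assumption 3.1 is the hypothesis of Hikima et al. [2024, Theorem 5.4].

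Put $\tau_n=(\sum_{i>n}\lambda_i)^{1/2}$. Unless called universal, constants may depend on $\lambda,\overline\psi,S$. They never depend on $T$, $\delta$ or the kernel.

## 4 A REWEIGHTING ALGORITHM AND CONFIDENCE INTERVAL

### 4.1 PROPOSED METHOD

The algorithm works in stages and never discards an action. It keeps a weight $w_s(x)$, which is both its current guess of the gap of $x$ and the accuracy to which it estimates $\mu(x)$. Its parameter $p\in(0,1/64]$ bounds the probability that a stage fails. Set

$$\rho=(48S)^{-2},\qquad\epsilon_s=2^{1-s},\qquad D_s=\min\{D\ge1:144S\overline\psi\tau_D\le\epsilon_s\},$$

$$m_s=8D_s,\qquad q_s=\lceil48C_0(\sqrt{m_s}+\log(1/p))\rceil,\qquad N_s=m_sq_s/\epsilon_s.$$

For actions $\xi_1,\dots,\xi_{m_s}$, with repetitions allowed, write $K_s=(k(\xi_i,\xi_j))_{ij}$, $k_s(x)=(k(x,\xi_i))_i$ and $W_s=\operatorname{diag}(w_s(\xi_i)^{-2})$.

---

**Algorithm 1.** Start with $w_1\equiv1$. For $s=1,2,\dots$, until the rounds run out:

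1. Choose $\xi_1,\dots,\xi_{m_s}$ so that replacing any one of them by any action multiplies $\det(I+\rho^{-1}W_sK_s)$ by at most $3/2$.
2. Play a minimizer of $w_s$ for $2N_s-\sum_iq_s/w_s(\xi_i)$ rounds.
3. Play each $\xi_i$ for $q_s/w_s(\xi_i)$ rounds. Use these rounds to apply Lemma 2.2 with accuracies $w_s(\xi_i)/48$, and call its output $Y_s$.
4. Set $\widetilde\mu_s(x)=k_s(x)^\top(K_s+\rho W_s^{-1})^{-1}Y_s$. Call $x$ *plausible* if
$$\widetilde\mu_s(x)+w_s(x)/24\ge\sup_{x'}\big(\widetilde\mu_s(x')-w_s(x')/24\big).$$
5. Set $w_{s+1}(x)=\max\{w_s(x)/4,\epsilon_{s+1}\}$ if $x$ is plausible, and $w_{s+1}(x)=\min\{2w_s(x),1\}$ otherwise.

---

The weights of stage $s$ are powers of two in $[\epsilon_s,1]$. Hence a minimizer exists, the stage lasts exactly $2N_s$ rounds, and Step 2 takes at least $N_s$ of them. The determinant in Step 1 is at least one and is bounded above, so repeated exchanges find the required points.

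### 4.2 CONFIDENCE INTERVAL

**Proposition 4.1.** *Given the earlier stages, with probability at least $1-p$ we have $|\widetilde\mu_s(x)-\mu(x)|\le w_s(x)/24$ for all $x\in\mathcal X$.*

We say that stage $s$ *succeeds* if this inequality holds, and that it *fails* otherwise.

### 4.3 RECOVERY FROM FAILED STAGES

We measure the error of the weights by

$$Z_s=\max\Big\{\frac{w_s(x^*)}{\epsilon_s},\ \sup_x\frac{\Delta(x)}{w_s(x)}\Big\}\ge1.$$

Let $T_s$ be the number of rounds of stage $s$ among the first $T$ rounds. This number is deterministic.

**Proposition 4.2.** *We have $Z_1=1$ and $Z_{s+1}\le4Z_s$. If stage $s$ succeeds, then $Z_{s+1}\le\max\{1,Z_s/2\}$. Moreover,*

$$R(T)\le2\sum_sZ_s^2\epsilon_sT_s.$$

So two successful stages undo one failure, and $p$ need not be small enough to exclude all failures.

## 5 REGRET ANALYSIS

### 5.1 MAIN RESULTS

Write $L=\log(1/\delta)$ and define

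$$\Gamma_T(L)=\sum_{t=1}^T\min\Big\{1,\ \inf_{n\ge1}\Big(\frac{n^{3/2}+nL}{t}+\tau_n\Big)\Big\},\qquad\Gamma_T=\Gamma_T(0).$$

**Proposition 5.1.** *Let $\delta\in(0,1)$ and run Algorithm 1 with $p=\delta/64$. For each $T$, we have $R(T)\le C\Gamma_T(L)$ with probability at least $1-\delta$, and $\mathbb ER(T)\le C\Gamma_T(L)$.*

For the lower bounds only, we assume $\overline\psi\ge3$ and $S^2\lambda_1\ge1$. The first lower bound holds at constant confidence.

**Proposition 5.2.** *There is an admissible kernel such that, for every $T$ and every player, some instance satisfies $P(R(T)\ge c\Gamma_T)\ge1/3$.*

The second accounts for small $\delta$.

**Proposition 5.3.** *There are an admissible kernel, a constant $c_1>0$, and universal constants $c_2,L_0>0$ with the following property. Let $K\ge64$ be a power of two, let $M\ge1$ be an integer, and let $L\ge L_0$. Suppose that*

$$c_1T\sqrt{K\lambda_{K+2}}\ge KL\,((2M)!)^2.\tag{1}$$

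*Then for every player, some instance satisfies $P(R(T)>c_2KML)>\delta$.*

For a given kernel, consider the infimum of those $B$ for which some player achieves $P(R(T)>B)\le\delta$ on every instance. Let $R^*(T,\delta)$ be the supremum of this quantity over admissible kernels.

**Theorem 5.4** (Minimax regret). *Let $T\ge2$, $e^{-T}\le\delta\le1/4$ and $\ell=2+\log(T/L)$. Algorithm 1, with a suitable $p$, attains each upper bound below under Assumption 3.1. The lower bounds hold when $\overline\psi\ge3$ and $S^2\lambda_1\ge1$.*

1. *Under $\beta_p$-polynomial eigendecay,*
$$R^*(T,\delta)=\Theta\Big(T^{\frac3{2+\beta_p}}+T^{\frac2{1+\beta_p}}L^{\frac{\beta_p-1}{\beta_p+1}}\Big).$$
2. *Under $\beta_e$-exponential eigendecay,*
$$R^*(T,\delta)=\Theta\Big(\log^{1+\frac3{2\beta_e}}(T)+L\,\frac{\ell^{1+1/\beta_e}}{\log\ell}\Big).$$
3. *For every sequence $\lambda$,*
$$\sup_{k\ \mathrm{admissible}}\ \inf_{\mathrm{player}}\ \sup_{\mathrm{instance}}\mathbb ER(T)=\Theta(\Gamma_T).$$

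At $\delta=e^{-T}$, parts 1 and 2 give $\Theta(T)$. By monotonicity, the same holds for all smaller $\delta$. In parts 1 and 3 the algorithm does not need to know $T$.

### 5.2 SKETCH OF THE PROOF

Stage $s$ incurs regret $O(Z_s^2D_s(\sqrt{D_s}+\log(1/p)))$. Proposition 4.2 keeps $\mathbb EZ_s^2$ bounded, which gives Proposition 5.1. Under exponential eigendecay there are $O(\ell)$ stages, and about $\frac14\log\ell$ failures change the total bound by only a constant factor. It therefore suffices to take $\log(1/p)=O(L/\log\ell+\log\ell)$.

For Proposition 5.2, the reward is a sum of quadratic functions on dyadic blocks of coordinates. A block of dimension $D$ and amplitude $a$ forces regret of order $D^{3/2}\log(1+aT/\sqrt D)$. Dividing the RKHS norm among the blocks in the best way gives $\Gamma_T$.

For Proposition 5.3, the actions lie on $K$ rays, at distances $1/j!$ from a baseline optimum. The player must exclude, with confidence $1-\delta$, a better action on each ray at each of $M$ scales. Actions at coarser scales cost too much regret for this test, and actions at finer scales take too many rounds. Each scale must therefore be paid for separately, at a cost of order $KL$.

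## 6 LITERATURE OVERVIEW

### 6.1 COMPARISON TO QUANTUM LINEAR AND MULTI-ARMED BANDITS

For finite action sets in dimension $d$, Liu et al. [2026a] combine QMC, elimination and designs of size $O(d)$ to obtain regret $O(d^{3/2}\log T\log(dT))$. Liu et al. [2026b] prove the lower bound $\Omega(d^{3/2}\log(1+T/d^{3/2}))$ on expected regret for general action sets. Together with truncation of the Mercer expansion, these results suggest the exponent $3/(2+\beta_p)$. They do not determine the logarithmic factors or the dependence on $\delta$.

Our Lemma B.1 follows the method of Liu et al. [2026b]. The quadratic gaps, the cosine prior, the rank-one contribution of each query and the weighted sum over rounds all appear there. We add an exponential discount by the regret already incurred, which gives a bound in probability. We also allow arbitrary amplitudes, so that blocks can be added.

Liu et al. [2026a] and Hu et al. [2026] obtain the cost of confidence for a single arm by testing a point against an interval, as Mande and de Wolf [2023] did for phase estimation. Proposition 5.3 uses this idea. Its new ingredient is the family of separated scales that share the same features, which produces the factor $\ell/\log\ell$.

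### 6.2 RELATED WORK

Weighted least squares was used for quantum bandits by Wan et al. [2023], Dai et al. [2023] and Hikima et al. [2024]. Spectral truncation follows Vakili et al. [2021]. Step 1 builds a regularized volumetric spanner [Hazan and Karnin, 2016] by local search [Bhaskara et al., 2023]. Rescaling features by estimated gaps appears in Zhu et al. [2022]. Recovery by backtracking is a standard idea in noisy search [Feige et al., 1994]. The level-dependent confidence in Lemma 2.2 resembles robust phase estimation [Kimmel et al., 2015].

## 7 CONCLUSION

We determined the optimal regret guarantee under polynomial and exponential eigendecay at every confidence level, and the optimal expected regret for arbitrary spectra. These rates are worst cases over kernels. A particular kernel, such as a Matérn kernel on a low-dimensional cube, may admit smaller regret through structure that its eigenvalues do not record. The sharp dependence on $\delta$ for arbitrary $\lambda$ remains open.

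# APPENDIX

## A PROOFS OF THE UPPER BOUNDS

### A.1 PROOF OF LEMMA 2.2

Let $J=\lceil\log_4m\rceil$ and $c=1/22$. For $0\le j\le J$, put

$$u_j=4^j2^{-\min(j,J-j)/2},\qquad p_j=\frac{u_j}{e4^J}\,(p2^{-j-1})^{1/u_j}\le\frac1e.$$

For each $i$ and each level $j$, run QMC independently with accuracy $c\epsilon_i2^{-j}$ and failure probability $p_j$. Start from the output of level $0$. At level $j\ge1$, move the current estimate toward the new output, by a distance of at most $3c\epsilon_i2^{-j}$. Let $y_i$ be the final estimate.

As long as all levels are accurate, the estimate equals the latest output. So if no level fails, the error is at most $c\epsilon_i2^{-J}$. If the first failure is at level $j\ge1$, the error is at most

$$2c\epsilon_i2^{-j}+\sum_{l\ge j}3c\epsilon_i2^{-l}=8c\epsilon_i2^{-j}.$$

Let $F_j$ count the failures at level $j$. Chernoff's bound gives $P(F_j\ge u_j)\le(emp_j/u_j)^{u_j}\le p2^{-j-1}$. Hence, with probability at least $1-p$, we have $F_j<u_j$ for all $j$. In particular $F_0=0$, since $u_0=1$. As $\sum_ju_j4^{-j}\le7$, on this event

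$$\sum_i(y_i-\mu_i)^2/\epsilon_i^2\le c^2(1+64\cdot7)\le1.$$

Finally, $u_j\ge2^{3j/2}$ and $4^J/u_j\le2^{5(J-j)/2}$. Therefore

$$\sum_j2^j\log\frac1{p_j}\le\sum_j2^j\big(1+2(J-j)\big)+\sum_j2^{-j/2}\Big(\log\frac1p+j+1\Big)=O\Big(\sqrt m+\log\frac1p\Big).$$

Lemma 2.1 now gives the stated number of calls. ∎

### A.2 PROOF OF PROPOSITION 4.1

Drop the index $s$. Put $\varphi(x)=\phi(x)/w(x)$, $\varphi_i=\varphi(\xi_i)$ and $V=\rho I+\sum_{i=1}^m\varphi_i\varphi_i^\top$. The determinant in Step 1 equals $\det(V/\rho)$.

Let $\mathcal P$ be the orthogonal projection onto the first $D$ eigenfunctions, or onto all of them if there are fewer. For every $x$,

$$\|(I-\mathcal P)\varphi(x)\|^2\le\overline\psi^2\tau_D^2/\epsilon^2\le\rho/9.$$

Fix $x$. Put $\varphi_0=\varphi(x)$, $Q=\sum_{i=0}^m\varphi_i\varphi_i^\top$ and $l_i=\varphi_i^\top(\rho I+Q)^{-1}\varphi_i$. The operator $Q(\rho I+Q)^{-1}$ is dominated by both $I$ and $Q/\rho$. Splitting its trace along $\mathcal P$ gives

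$$\sum_{i=0}^ml_i\le D+\frac{m+1}9\le\frac{m+1}4.$$

So some $i$ has $l_i\le1/4$. Removing $\varphi_i\varphi_i^\top$ from $Q$ multiplies $\det(I+Q/\rho)$ by $1-l_i$. Step 1 therefore implies $1-l_i\le\frac32(1-l_0)$, which also holds if $i=0$. Thus $l_0\le1/2$, and

$$\|\varphi(x)\|_{V^{-1}}^2=\frac{l_0}{1-l_0}\le1.$$

Let $e_i=(y_i-\mu(\xi_i))/w(\xi_i)$. By Lemma 2.2, $\|e\|_2\le1/48$ with probability at least $1-p$. Step 4 is the kernel form of $\widetilde\mu=V^{-1}\sum_i\varphi_iy_i/w(\xi_i)$, so

$$\widetilde\mu-\mu=V^{-1}\Big(\sum_ie_i\varphi_i-\rho\mu\Big).$$

We have $\|\sum_ie_i\varphi_i\|_{V^{-1}}\le\|e\|_2$ and $\|\rho\mu\|_{V^{-1}}\le\sqrt\rho S=1/48$. By Cauchy–Schwarz, $|\widetilde\mu(x)-\mu(x)|\le w(x)/24$ for all $x$. ∎

### A.3 PROOF OF PROPOSITION 4.2

Since $\Delta\le1$, we have $Z_1=1$. The relations $w_s/4\le w_{s+1}\le2w_s$ and $\epsilon_{s+1}=\epsilon_s/2$ give $Z_{s+1}\le4Z_s$.

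Suppose stage $s$ succeeds. Then $x^*$ is plausible, so $w_{s+1}(x^*)/\epsilon_{s+1}\le\max\{1,Z_s/2\}$. If $x$ is not plausible, the update gives $\Delta(x)/w_{s+1}(x)\le\max\{1,Z_s/2\}$. If $x$ is plausible, comparing it with $x^*$ in Step 4 gives $\Delta(x)\le(w_s(x)+w_s(x^*))/12$. Hence

$$\frac{\Delta(x)}{w_{s+1}(x)}\le\frac{4+2Z_s}{12}\le\frac{Z_s}2.$$

It remains to bound the regret. The action $\bar x$ of Step 2 satisfies

$$\Delta(\bar x)\le Z_sw_s(\bar x)\le Z_sw_s(x^*)\le Z_s^2\epsilon_s.$$

Step 3 costs at most $Z_sm_sq_s=Z_s\epsilon_sN_s$ in total, and it is reached only if $T_s>N_s$. So the stage costs at most $2Z_s^2\epsilon_sT_s$. ∎

### A.4 PROOF OF PROPOSITION 5.1

Put $X_s=Z_s^2-1\ge0$. Success gives $X_{s+1}\le X_s/4$, and in every case $X_{s+1}\le16(X_s+1)$. Since $p=\delta/64$,

$$\mathbb EX_{s+1}\le\tfrac12\mathbb EX_s+\delta/4.$$

As $X_1=0$, it follows that $\mathbb EX_s\le\delta/2$ for all $s$.

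Let $E=\sum_s\epsilon_sT_s$. Proposition 4.2 gives $R(T)\le2E+2\sum_sX_s\epsilon_sT_s$. Hence $\mathbb ER(T)\le3E$, and Markov's inequality gives $P(R(T)>3E)\le\delta$.

Suppose round $t$ belongs to stage $s$. The numbers $N_s$ at least double at each stage, so $t\le4N_s$. Equivalently, $\epsilon_s\le4m_sq_s/t$. Take any $n\ge1$. If $D_s\le n$, then $\epsilon_s\le C(n^{3/2}+nL)/t$. If $D_s>n$, then $\epsilon_s<144S\overline\psi\tau_n$. Also $\epsilon_s\le1$. Summing over $t$ gives $E\le C\Gamma_T(L)$. ∎

## B PROOFS OF THE LOWER BOUNDS

### B.1 ORACLES AND RECORDS

Let $\alpha(y)=\frac\pi4+\frac12\arcsin(2y-1)$, so that $\sin^2\alpha(y)=y$. This function is holomorphic near the complex disc $|y-\frac12|\le\frac14$, and $|\alpha'|\le2$ on that disc.

Our oracle $\mathcal O_x$ rotates one qubit by the angle $\alpha(\mu(x))$ and then applies a CNOT. It maps $|00\rangle$ to $\sqrt{1-\mu(x)}|00\rangle+\sqrt{\mu(x)}|11\rangle$, so it encodes a Bernoulli reward.

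Up to unitaries independent of $\mu$, every call has the form $e^{\mathrm i\alpha(\mu(x))H}$, where $H$ is Hermitian and $\|H\|\le1$. This covers adjoint, controlled and omitted calls. We absorb the fixed unitaries into the measurements.

A *record* $h$ of length $t$ lists the first $t$ measurement outcomes. It determines $x_1,\dots,x_t$, and its probability is $\|\Psi_h\|^2$, where

$$\Psi_h=A_te^{\mathrm i\alpha(\mu(x_{t-1}))H_{t-1}}A_{t-1}\cdots e^{\mathrm i\alpha(\mu(x_1))H_1}A_1|0\rangle.\tag{2}$$

Here $A_s$ and $H_s$ depend only on the first $s$ outcomes. Summing over outcomes from the last to the first gives the following fact.

**(F)** Replace the $s$-th exponential in (2), for each $s$, by a contraction depending only on the first $s$ outcomes. Then the squared norms of the resulting vectors sum to at most one.

### B.2 A QUADRATIC BLOCK

**Lemma B.1** (cf. Liu et al. [2026b]). *Let $D\ge256$, $a\in(0,1]$ and $z:\mathcal X\to\mathbb R^D$. Suppose that*

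$$\mu_\theta(x)=g(x)+a\langle\theta,z(x)\rangle\in[\tfrac14,\tfrac34]\qquad\text{for all }x\in\mathcal X,\ \theta\in[-1,1]^D.$$

*Draw $\theta$ with density $\chi^2$, where $\chi(\theta)=\prod_i\cos(\pi\theta_i/2)$. Put $z_s=z(x_s)$ and $\Lambda_t=a\sum_{s\le t}|z_s-\theta|^2$. Then every player satisfies*

$$P\Big(\Lambda_T\ge10^{-5}D^{3/2}\log(1+aT/\sqrt D)\Big)\ge\tfrac12.$$

*Proof.* Define

$$t_0=\frac{\sqrt D}a,\qquad\Sigma=\sum_{t\le T}\frac1{t+t_0},\qquad B=10^{-4}D^{3/2}\Sigma,$$

$$q=\mathbb Ee^{-\Lambda_T/B},\qquad r_t^2=\mathbb E\big[|z_t-\theta|^2e^{-\Lambda_t/B}\big].$$

Since $t_0\ge1$, we have $\Sigma\ge\frac12\log(1+T/t_0)$. Also $P(\Lambda_T\le B)\le eq$. It therefore suffices to prove $q\le1/6$. Comparison with $\int_0^\infty e^{-y/B}dy$ gives

$$a\sum_{t\le T}r_t^2=\mathbb E\sum_t(\Lambda_t-\Lambda_{t-1})e^{-\Lambda_t/B}\le B.\tag{3}$$

*Step 1: an uncertainty inequality.* Fix $t$. For a record $h$ of length $t$, put

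$$F_h(\theta)=\chi(\theta)e^{-\Lambda_t/(2B)}\Psi_h(\theta).$$

We regard $F_h$ as an element of the real Hilbert space of square-integrable vector-valued functions on the cube. Put $p_h=\|F_h\|^2$ and $r_{h,s}=\||z_s-\theta|F_h\|$. Then

$$q\le\sum_hp_h\le1,\qquad\sum_hr_{h,s}^2\le r_s^2\quad(s\le t).$$

Choose a $(D-1)$-dimensional subspace orthogonal to $z_t$. Let $J_h$ be the map $v\mapsto\partial_vF_h$ on this subspace. Let $v_{h,i}$ be its orthonormal right singular vectors and $\sigma_{h,i}$ its singular values. Its nuclear norm is $\|J_h\|_*=\sum_i\sigma_{h,i}$.

Put $\gamma_{h,i}=\|\langle v_{h,i},\theta-z_t\rangle F_h\|$, so that $\sum_{h,i}\gamma_{h,i}^2\le r_t^2$. The function $F_h$ is smooth and vanishes on the boundary of the cube. Integration by parts in the direction $v_{h,i}$ gives $p_h\le2\gamma_{h,i}\sigma_{h,i}$. Hence

$$p_h\le\big(2\gamma_{h,i}\sqrt{p_h}\,\sigma_{h,i}\big)^{2/3}.$$

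Summing over $(h,i)$ and applying Hölder's inequality yields

$$\tfrac12\big((D-1)q\big)^{3/2}\le r_t\sum_h\sqrt{p_h}\,\|J_h\|_*.\tag{4}$$

*Step 2: the derivative.* The product rule splits $J_h$ into three maps. We bound the contribution of each to $\sum_h\sqrt{p_h}\|J_h\|_*$, using Cauchy–Schwarz over $h$. For the first two, we use that the nuclear norm is at most $\sqrt D$ times the Hilbert–Schmidt norm.

- Differentiating $\chi$ gives maps whose squared Hilbert–Schmidt norms sum to at most $\int|\nabla\chi|^2=\pi^2D/4$. The contribution is at most $2D$.
- Differentiating the discount gives $v\mapsto-\frac aB\sum_{s\le t}\langle v,\theta-z_s\rangle F_h$. Its Hilbert–Schmidt norm is at most $\frac aB\sum_{s\le t}r_{h,s}$. The contribution is at most $\frac{a\sqrt D}B\sum_{s\le t}r_s$.
- Differentiating (2) gives $v\mapsto a\sum_{s<t}\langle v,z_s\rangle G_{h,s}$. Here $G_{h,s}$ is $F_h$ with the factor $\mathrm i\alpha'(\mu_\theta(x_s))H_s$ inserted at the $s$-th call. By (F), $\sum_h\|G_{h,s}\|^2\le4$. Since $v\perp z_t$, the $s$-th term has rank at most one and nuclear norm at most $a|z_s-z_t|\|G_{h,s}\|$. The triangle inequality gives $\sqrt{p_h}|z_s-z_t|\le r_{h,s}+r_{h,t}$. The contribution is at most $2a\sum_{s<t}(r_s+r_t)$.

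Substituting into (4), we obtain

$$\tfrac12\big((D-1)q\big)^{3/2}\le2Dr_t+a\Big(2+\frac{\sqrt D}B\Big)r_t\sum_{s\le t}r_s+2atr_t^2.\tag{5}$$

*Step 3: summation.* Divide (5) by $t+t_0$ and sum over $t\le T$. By (3), the Cauchy–Schwarz inequality and Hardy's inequality,

$$\sum_t\frac{r_t}{t+t_0}\le\Big(\frac{B\Sigma}{\sqrt D}\Big)^{1/2},\qquad\sum_t\frac{r_t}t\sum_{s\le t}r_s\le2\sum_tr_t^2\le\frac{2B}a.$$

Moreover, $t/(t+t_0)\le T/(T+t_0)\le\min\{1,\Sigma\}$. Therefore

$$\tfrac12\big((D-1)q\big)^{3/2}\Sigma\le2D\Big(\frac{B\Sigma}{\sqrt D}\Big)^{1/2}+6B+2\sqrt D\,\Sigma\le0.03\,D^{3/2}\Sigma.$$

As $D\ge256$, this implies $q\le1/6$. ∎

### B.3 PROOF OF PROPOSITION 5.2

Put $d_j=2^{3j/2}$ and $v_j=(2^j\lambda_{2^j})^{1/2}$ for $j\ge0$. Since $\lambda$ is nonincreasing,

$$\tau_{2^j}^2-\tau_{2^{j+1}}^2\le v_j^2,\qquad\sum_jv_j^2\le2\tau_0^2,$$

and $v_j/d_j$ is decreasing. For nonnegative sequences $b$ with $\|b\|_2\le1$, define

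$$G(b)=\sum_jd_j\log(1+Tb_jv_j/d_j).$$

**Lemma B.2.** *Some such $b$, with finite support in $\{j\ge10\}$, satisfies $G(b)\ge c\Gamma_T$.*

*Proof.* Let $G^*=\sup_bG(b)$, which is finite. Let $J\ge0$ be the least integer with $T\tau_{2^J}\le d_J$.

For a round $t$, let $i$ be the least $j<J$ with $v_j\le d_j/t$, or $i=J$ if there is none. Then

$$\frac{d_i}t+\tau_{2^i}\le\frac1t+\tau_{2^J}+3\sum_{j<J}\min\Big\{\frac{d_j}t,v_j\Big\}.$$

For $y>0$ we have $\sum_{t\le T}\min\{1/t,y\}\le2\log(1+Ty)$. Hence

$$\Gamma_T\le\log(eT)+d_J+6\sum_{j<J}d_j\log(1+Tv_j/d_j).\tag{6}$$

Take $b_j=2^{-(J-j)/2}$ for $j<J$, and use $\log(1+y)\le\log(1+b_jy)+\log(1/b_j)$. This shows that the sum in (6) is at most $G^*+d_J$.

Next we bound $d_J$ when $J\ge1$. Put $V^2=\sum_{j\ge J-1}v_j^2$, and take $b_j=v_j/V$ for $j\ge J-1$. By minimality of $J$,

$$\sum_jTb_jv_j=TV\ge T\tau_{2^{J-1}}>d_{J-1}.$$

Since $d\log(1+y/d)\ge\min\{d,y\}\log2$, it follows that $G^*\ge d_{J-1}\log2$. Thus $\Gamma_T\le C(\log(eT)+G^*)$, and this also holds when $J=0$.

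The indices $j<10$ contribute $O(\log(eT))$ to any $G(b)$. The unit vector at $j=10$ already gives $G(b)\ge c\log(eT)$. So the supremum over sequences supported on $j\ge10$ is at least $c\Gamma_T$. Truncating a nearly optimal sequence finishes the proof. ∎

*The kernel.* Let $\mathcal X=[-1,1]^{\mathbb N}$, with the product of uniform probability measures. Put

$$\psi_1=1,\qquad\psi_{2i}(x)=\sqrt3\,x^{(i)},\qquad\psi_{2i+1}(x)=\tfrac{\sqrt5}2\big(3(x^{(i)})^2-1\big).$$

These functions are continuous, orthonormal and bounded by $3$. The series $k(x,x')=\sum_n\lambda_n\psi_n(x)\psi_n(x')$ converges uniformly and defines an admissible kernel.

*The instances.* Take $b$ from Lemma B.2, and let $j$ range over its support. Put

$$I_j=\{i:2^{j-2}\le i<2^{j-1}\},\qquad c_0=\tfrac12\min\{1,S,1/\tau_0\},\qquad a_j=c_0b_jv_j2^{-j}.$$

For parameters $\theta_i\in[-1,1]$, define

$$\mu_\theta(x)=\frac12+\sum_ja_j\sum_{i\in I_j}\Big(\theta_ix^{(i)}-\frac{(x^{(i)})^2}2+\frac16\Big).$$

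Each bracket is bounded by $4/3$, so $|\mu_\theta-\frac12|\le\frac{c_0}3\sum_jb_jv_j\le\frac14$. Each bracket also has $L_2$ norm at most one and lies in the span of $\psi_{2i},\psi_{2i+1}$, where $2i+1<2^j$. Hence

$$\|\mu_\theta\|_{\mathcal H_k}^2\le\frac1{4\lambda_1}+\sum_j\frac{2^{j-2}a_j^2}{\lambda_{2^j}}\le\frac{S^2}4+\frac{c_0^2}4\le S^2.$$

*The regret.* We have $R(T)=\frac12\sum_j\Lambda^{(j)}$, where

$$\Lambda^{(j)}=a_j\sum_{t\le T}\sum_{i\in I_j}(x_t^{(i)}-\theta_i)^2.$$

Draw the $\theta_i$ independently with density $\cos^2(\pi\theta_i/2)$. Condition on the parameters outside $I_j$, and apply Lemma B.1 with $D=2^{j-2}$ and $a=a_j$. This gives $P(\Lambda^{(j)}\ge B_j)\ge1/2$, where

$$B_j=10^{-5}\,\frac{d_j}8\log(1+2c_0Tb_jv_j/d_j).$$

Let $\bar B=\sum_jB_j$. Concavity of the logarithm gives $\bar B\ge cG(b)\ge c'\Gamma_T$.

The variable $\sum_jB_j\mathbf 1\{\Lambda^{(j)}\ge B_j\}$ lies in $[0,\bar B]$ and has mean at least $\bar B/2$. So it is at least $\bar B/4$ with probability at least $1/3$. Thus $P(R(T)\ge\bar B/8)\ge1/3$ under the prior, and hence for some fixed $\theta$. ∎

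### B.4 PROOF OF PROPOSITION 5.3

We use the following case of the two-constants theorem [Ransford, 1995, Section 4.3]. There is a universal $\omega\in(0,1)$ such that, if $f$ is holomorphic on $|\zeta|<3$, $|f|\le A$ there with $A\ge1$, and $|f|\le\delta\le1$ on $[1,2]$, then

$$|f(0)|\le\delta^\omega A.\tag{7}$$

Here $\omega$ is the harmonic measure of the slit $[1,2]$, seen from $0$ in the slit disc.

*The kernel.* Let $U=\{0\}\cup\{1/j!:j\ge1\}$. Give $U$ a probability measure of full support with mass at least $1/4$ at each of $0,\frac12,1$. Let $\mathcal X=\{\pm1\}^{\mathbb N}\times U$, with the uniform measure on the signs. Write $u$ for the last coordinate.

Let $\psi_1,\psi_2,\psi_3$ be the Gram–Schmidt orthonormalization of $1,u,u^2$. They are bounded by $2$ at $0,\frac12,1$, and hence by $5/2$ on $[0,1]$, by quadratic interpolation.

List the nonempty finite products of signs as $\eta_1,\eta_2,\dots$, in order of the largest coordinate they involve. Put $\psi_{n+3}=\eta_nu/\|u\|_{L_2}$, which is bounded by $2$. The $\psi_n$ are continuous and orthonormal, so $k(x,x')=\sum_n\lambda_n\psi_n(x)\psi_n(x')$ is admissible.

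*The instances.* The first $\log_2K$ signs define a label $\iota(x)\in\{1,\dots,K\}$. Put $a=c_1\sqrt{K\lambda_{K+2}}$, and note that $a\le c_1\tau_0$. For a label $i$ and $\theta\in[0,2]$, define

$$\mu_{i,\theta}(x)=\tfrac12+a\big(2\theta u\mathbf 1\{\iota(x)=i\}-u^2\big).$$

The function $u\mathbf 1\{\iota=i\}$ lies in the span of $\psi_1,\dots,\psi_{K+2}$ and has $L_2$ norm at most $K^{-1/2}$. Thus

$$\|\mu_{i,\theta}\|_{\mathcal H_k}\le S/2+4c_1+c_1\tau_0/\sqrt{\lambda_3}.$$

Choose $c_1$ so that this is at most $S$ and $c_1\tau_0\le1/28$. Then $|\mu_{i,\theta}-\frac12|\le\frac14$, even for complex $\theta$ with $|\theta|\le3$.

The baseline $\theta=0$ does not depend on $i$. Write $P_0$ and $\mathbb E_0$ for its law and expectation. Its regret is $a\sum_{s\le T}u_s^2$, where $u_s$ is the last coordinate of $x_s$.

Put $L_0=48/\omega$, $\kappa=\omega L/48\ge1$ and $B=KM\kappa/16$. Thus $B=c_2KML$ with $c_2=\omega/768$, and $B\ge4\kappa$. Suppose, for a contradiction, that $P(R(T)>B)\le\delta$ on all these instances.

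*Step 1: one ray at one scale.* Fix $j$ with $M\le j<2M$. Put $r=1/j!$ and $t=\lceil2B/(ar^2)\rceil$. Then $2B\le ar^2t\le3B$, and (1) gives $t\le T$. Define

$$X_i=ar\sum_{s\le t}u_s\mathbf 1\{\iota(x_s)=i\}.$$

For $\theta\in[r,2r]$, an action with label $i$ and $u=r$ has mean at least $\frac12+a\theta r$ under $\mu_{i,\theta}$. On the event $X_i\le\kappa$, the regret for this instance therefore satisfies

$$R(T)\ge R(t)\ge\frac\theta r\,(ar^2t-2X_i)\ge2B-2\kappa>B.$$

So this event has probability at most $\delta$ for every $\theta\in[r,2r]$.

*Step 2: analytic continuation.* Let $\mathcal F$ be a finite set of records of length $t$ with $X_i\le\kappa$. Formula (2) for $\mu_{i,\theta}$ defines $\Psi_h(\theta)$ for complex $\theta$. The function

$$f(\zeta)=\sum_{h\in\mathcal F}\langle\Psi_h(r\bar\zeta)\,|\,\Psi_h(r\zeta)\rangle$$

is holomorphic on $|\zeta|<3$. For $\zeta\in[0,2]$, it is the probability of $\mathcal F$ under $\mu_{i,r\zeta}$.

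For $|\theta|<3r$, the $s$-th exponential in (2) has norm at most

$$\exp\big(|\operatorname{Im}\alpha(\mu_{i,\theta}(x_s))|\big)\le\exp\big(12aru_s\mathbf 1\{\iota(x_s)=i\}\big).$$

Divide each exponential by this bound and apply (F). This gives $\sum_{h\in\mathcal F}\|\Psi_h(\theta)\|^2\le e^{24\kappa}$, and so $|f|\le e^{24\kappa}$.

By Step 1 and (7), $P_0(\mathcal F)\le\delta^\omega e^{24\kappa}=e^{-24\kappa}$. Taking the supremum over $\mathcal F$ gives $P_0(X_i\le\kappa)\le1/4$.

*Step 3: adding the scales.* Let $\mathcal E$ be the event that the baseline regret is at most $B$. Then $P_0(\mathcal E)\ge1-\delta\ge3/4$, so $\mathbb E_0[\mathbf 1_{\mathcal E}X_i]\ge\kappa/2$. Summing over the labels gives

$$\mathbb E_0\Big[\mathbf 1_{\mathcal E}\,ar\sum_{s\le t}u_s\Big]\ge\frac{K\kappa}2=\frac{8B}M.$$

Every $u\in U$ other than $r$ satisfies $u\le r/M$ or $u\ge Mr$. Hence

$$ru\le u^2\mathbf 1\{u=r\}+(r^2+u^2)/M.$$

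Let $R_j=a\sum_{s\le T}u_s^2\mathbf 1\{u_s=1/j!\}$. On $\mathcal E$, the last inequality gives $ar\sum_{s\le t}u_s\le R_j+4B/M$. Therefore $\mathbb E_0[\mathbf 1_{\mathcal E}R_j]\ge4B/M$.

Summing over the $M$ values of $j$ gives $\mathbb E_0[\mathbf 1_{\mathcal E}\sum_jR_j]\ge4B$. But $\sum_jR_j\le B$ on $\mathcal E$, a contradiction. ∎

## C PROOF OF THEOREM 5.4

**Part 3.** Apply Proposition 5.1 with $\delta=1/4$, and use $\Gamma_T(L)\le(1+L)\Gamma_T$. Proposition 5.2 gives the matching lower bound.

**Upper bound in part 1.** Write $\beta=\beta_p$, so that $\tau_n=\Theta(n^{-(\beta-1)/2})$. For $t\ge L$, choose

$$n=\Big\lceil\min\big\{t^{2/(\beta+2)},(t/L)^{2/(\beta+1)}\big\}\Big\rceil.$$

The $t$-th term of $\Gamma_T(L)$ is then

$$O\Big(t^{-\frac{\beta-1}{\beta+2}}+(L/t)^{\frac{\beta-1}{\beta+1}}\Big).$$

This also holds for $t<L$, because the term is at most one. Sum over $t$ and apply Proposition 5.1.

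**Upper bound in part 2.** Write $\beta=\beta_e$. Run Algorithm 1 with

$$p=\frac{\delta^{1/F}}{64J},\qquad\text{where }F=\Big\lceil\frac{\log\ell}4\Big\rceil\text{ and }J=\lceil3\ell\rceil.$$

Since $q_s\ge L/F$, we have $2N_J\ge2^JL/F\ge e^\ell L\ge T$. So at most $J$ stages begin.

We have $\tau_n^2\le C\exp(-C_{e,2}n^\beta/2)$, so $D_s=O(\ell^{1/\beta})$ for $s\le J$. Using $\log(64J)=O(\ell^{1/(2\beta)})$, we get

$$\epsilon_sT_s\le2m_sq_s=O\big(\ell^{3/(2\beta)}+\ell^{1/\beta}L/\log\ell\big).$$

By Proposition 4.1, the probability that at least $F$ of the first $J$ stages fail is at most $\binom JFp^F\le\delta$. Suppose that fewer than $F$ fail.

By Proposition 4.2, $\log_2Z_s$ is dominated by an integer walk that starts at zero, rises by two after a failure, and falls by one after a success unless it is at zero. This walk never exceeds $2F$, and it is positive at no more than $3F$ stages. Hence

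$$\sum_{s\le J}Z_s^2\le J+3F\,16^F=O(\ell),$$

because $16^F\le16\,\ell^{\log2}$. The regret bound of Proposition 4.2, together with $\ell=O(\log T)$, gives the claim.

**Lower bounds in parts 1 and 2: the first terms.** Since $\delta<1/3$, Proposition 5.2 gives $R^*(T,\delta)\ge c\Gamma_T$.

Under polynomial eigendecay, $n^{3/2}/t+\tau_n\ge ct^{-(\beta_p-1)/(\beta_p+2)}$ for all $n\ge1$. Under exponential eigendecay, each $n\ge1$ satisfies either $\tau_n^2\ge\lambda_{n+1}\ge1/t$ or $n\ge c\log^{1/\beta_e}t$. In that case the $t$-th term of $\Gamma_T$ is at least $c\log^{3/(2\beta_e)}(t)/t$. Summing over $t$ gives the first term of each rate.

**Lower bounds in parts 1 and 2: the second terms.** Suppose first that $L_0\le L\le c_3T$, where $c_3>0$ is a sufficiently small constant.

- Under polynomial eigendecay, take $M=1$ and the largest power of two $K$ that satisfies (1). Then $K\ge64$ and $K=\Theta((T/L)^{2/(1+\beta_p)})$.
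- Under exponential eigendecay, take the largest power of two $K$ and the largest integer $M$ with
$$c_1^{-1}\sqrt{K/\lambda_{K+2}}\le\sqrt{T/L},\qquad((2M)!)^2\le\sqrt{T/L}.$$
Then (1) holds, $K\ge64$ and $M\ge1$. Moreover, $K=\Theta(\ell^{1/\beta_e})$ and $M=\Theta(\ell/\log\ell)$.

In both cases, Proposition 5.3 gives the second term.

If $L<L_0$, or if $T<L_0/c_3$, the second term is at most a constant times the first. In the remaining case, $L_0\le c_3T<L\le T$. Since $R^*$ is nondecreasing in $L$, the bound at $L=c_3T$ gives $R^*(T,\delta)=\Omega(T)$. This is the order of the second term in that range.

The maximum of the two lower bounds is at least half their sum, which completes the proof. ∎
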